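# Conditional Hill Estimators and Extreme Quantile Treatment Effects without the Linear Tail Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional extreme quantile treatment effects (CEQTEs) can be estimated by extrapolating linear regression quantiles with a conditional Hill estimator. The theory of this method rests on a linear tail model in which confounder profiles share one extreme value index (EVI). We determine what the method estimates when that model is false. Suppose that the regressors are bounded, the outcome is heavy-tailed, and the regressors have a limit law given a large outcome. We show that the weighted regression quantiles, divided by the marginal quantile, converge to the solution set of an explicit convex program. If the solution is unique, the conditional Hill estimator converges to the *marginal* EVI at every interior profile, whatever the true conditional EVI. The solution can vanish on a face of the design, and a positive fraction of the fitted exceedances can condense on that face. Under a power-type remainder condition and restrictions on the number of exceedances, we prove centered normal limits when the solution is positive on the design, and also for nondegenerate condensation on polytope designs. When the face is a facet, Hill estimates at different profiles agree more closely than they do under a correct model. Examples exhibit a sharp dimension threshold for condensation, and an estimated CEQTE that diverges with the wrong sign for an arbitrarily large share of the population.

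*Keywords:* Condensation; Extremal quantile regression; Extreme value index; Inverse probability weighting; Misspecification

## 1 Introduction

A treatment may make very large outcomes more likely for some individuals and less likely for others. The CEQTE describes such differences by comparing extreme quantiles of the two potential outcomes at a given confounder profile. Wang et al. (2026a) estimate it by fitting inverse-probability-weighted (IPW) linear regression quantiles and extrapolating them with a Hill-type estimator. They derive from the linear model that the conditional and marginal distributions share an EVI, and they ask what becomes of this property outside that model. It is tempting to check the property on data, by comparing conditional Hill estimates across profiles. The value of that check depends on how the estimates behave when the model is false.

The limit theory of extreme regression quantiles assumes a correctly specified tail. Chernozhukov (2005) treats extreme and intermediate orders. Wang, Li and He (2012) introduce Hill-type extrapolation, and Tang, Wang and Li (2024) extend it to high dimensions. Wang and Li (2013) work with a power-transformed linear model and test constancy of the EVI by comparing conditional estimates. Angrist, Chernozhukov and Fernández-Val (2006) study misspecified quantile regression, but at levels bounded away from zero and one. In the causal literature, Deuber et al. (2024) study marginal effects, and Wang, Ji and Chen (2026b) replace the linear fit by kernel smoothing while retaining a common EVI. We know of no earlier limit theory for the conditional Hill estimator under a misspecified linear fit.

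In this paper, we show that a common EVI is a property of the estimator itself. We first prove an inequality, valid for every data set, that traps the fitted quantile at a sufficiently central profile between multiples of two marginal sample quantiles. For bounded regressors, marginal regular variation and a limit law for the regressors in the tail, we then identify the limit of the fit through a convex program. When its solution is unique, the conditional Hill estimator converges to the marginal EVI at every interior profile.

The program has two phases. In the regular phase, the limiting hyperplane is positive on the whole design. In the condensed phase, it touches zero on a face, where ordinary observations supply a positive fraction of the exceedances. We prove asymptotic normality in both phases under a power-type remainder and rate conditions. The condensed phase also requires a polytope design and a nondegeneracy condition. The result is new even for a correct model, since at interior profiles it requires no trimming of the most extreme levels.

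Section 2 introduces the estimators and the convex program. Section 3 states the main results, Section 4 solves the program in three examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials at the end of the paper.

## 2 Model and Estimation

Let $(Y_s,X_s,T_s)$, $s=1,\dots,n$, be independent copies of $(Y,X,T)$. Here $T\in\{0,1\}$ is the treatment, and $X=(1,X_1,\dots,X_{d-1})^\top$ with $d\ge2$ may include transformations of the confounders. The potential outcomes are $Y(0)$ and $Y(1)$, and $\pi_j(x)=P(T=j\mid X=x)$.

**Assumption 1.** (i) $Y=Y(T)$ and $\{Y(0),Y(1)\}\perp T\mid X$. (ii) $\pi_0$ and $\pi_1$ are bounded away from zero. (iii) $X$ has compact support and $E(XX^\top)$ is nonsingular.

Let $K$ be the convex hull of the support of $X$, and let $\mu=E(X)$. Interiors, balls and half-spaces of profiles are taken within the hyperplane of vectors with first coordinate one. The CEQTE at $x_0$ is
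$$\Delta(p_n\mid x_0)=Q_{Y(1)\mid x_0}(p_n)-Q_{Y(0)\mid x_0}(p_n),\qquad p_n\to1 .$$
We fix an arm $j$ and omit it from the notation until both arms are needed.

### 2.1 Intermediate quantiles and extrapolation

Put $\omega_s=\mathbb I(T_s=j)/\pi_j(X_s)$. Define $\hat\omega_s$ in the same way from an estimator $\hat\pi_j>0$, and let $\delta_n=\sup_x|\pi_j(x)/\hat\pi_j(x)-1|$. With $\rho_\tau(v)=v\{\tau-\mathbb I(v\le0)\}$, let $\hat\beta_i$ be any measurable minimizer of
$$\sum_s\hat\omega_s\,\rho_{1-i/n}(Y_s-X_s^\top b).$$
Optimality is equivalent to the existence of rank scores $a_s\in[0,1]$ (Gutenbrunner and Jurečková, 1992), equal to one above the fitted hyperplane and to zero below it, with
$$\sum_s\hat\omega_sa_sX_s=\frac in\sum_s\hat\omega_sX_s. \tag{1}$$

Throughout, $k=k_n\to\infty$, $k/n\to0$, and $1\le m=m_n=o(k)$. The conditional Hill estimator of Wang et al. (2026a) is
$$\hat\gamma^{\rm HC}(x_0)=\frac1{k^*}\sum_{i=m}^k\log\frac{x_0^\top\hat\beta_i}{x_0^\top\hat\beta_k},\qquad k^*=\int_{m-1}^k\log(k/t)\,dt .$$
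With $d_n=k/\{n(1-p_n)\}$, the extrapolated quantile is
$$\hat Q_j(p_n\mid x_0)=d_n^{\hat\gamma^{\rm HC}(x_0)}\,x_0^\top\hat\beta_k,$$
and the CEQTE estimator is $\hat\Delta^{\rm HC}=\hat Q_1-\hat Q_0$.

### 2.2 The limiting program under the heavy-tail assumption

We impose no model on the conditional quantiles.

**Assumption 2.** The function $y\mapsto P\{Y(j)>y\}$ is regularly varying with index $-\alpha$, where $\alpha=1/\gamma>0$. The law of $X$ given $Y(j)>y$ converges weakly to some $\nu$ as $y\to\infty$.

Thus $\gamma$ is the marginal EVI. Write $U(t)=Q_{Y(j)}(1-1/t)$. Assumption 2 covers the heteroscedastic extremes of Einmahl, de Haan and Zhou (2016) with an arbitrary skedasis function. It also covers subpopulations with different EVIs, and continuously varying EVIs as in Section 4.3.

Let $\mathcal C=\{b:b^\top x\ge0\text{ for all }x\in K\}$, and define
$$\Psi(b)=\mu^\top b+\int\phi(b^\top x)\,\nu(dx)\quad(b\in\mathcal C),\qquad \phi(z)=\int_z^1y^{-\alpha}dy .$$
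Set $\Psi=\infty$ outside $\mathcal C$.

**Proposition 1.** *Under Assumptions 1 and 2, the set $\mathcal H$ of minimizers of $\Psi$ is nonempty and compact. A vector $H\in\mathcal C$ belongs to $\mathcal H$ if and only if the measure $\lambda(dx)=(H^\top x)^{-\alpha}\nu(dx)$ has mass $1-\chi\le1$ and*
$$\mu=\int x\,\lambda(dx)+\chi x^\circ, \tag{2}$$
*where $x^\circ\in K$ and $H^\top x^\circ=0$ if $\chi>0$. Every $H\in\mathcal H$ satisfies $H^\top x>0$ in the interior of $K$. The minimizer is unique if $\int xx^\top d\nu$ is nonsingular.*

Equation (2) is the limit of (1), which requires the exceedances to have the same mean regressor as the population. If the large outcomes are too far off-center, the hyperplane drops at the opposite side of the design until ordinary observations restore the balance. We call the case $\chi>0$ *condensation*.

**Remark 1.** The criterion $\Psi$ is a deterministic counterpart of the Poisson criterion in Theorem 4.1 of Chernozhukov (2005), where the cone constraint already appears. In his model, $\nu$ is proportional to $(H^\top x)^\alpha P_X(dx)$ with $H^\top x>0$, so the constraint is inactive in $\Psi$. Singular terms like $\chi x^\circ$ are familiar from maximum entropy moment problems (Borwein and Lewis, 1993).

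## 3 Large Sample Properties

### 3.1 Convergence of the IPW regression quantiles

We begin with a deterministic bound. Let $\tilde P$ be the empirical distribution with masses proportional to $\hat\omega_s$. Let $\bar X$ be its mean regressor and $\tilde Q$ its outcome quantile function, and let $R$ be the diameter of $\{X_s\}$. Fix $y_0\in\mathbb R$ and $t=i/n$. Call $x$ *deep* if $\tilde P(X\in B,\,Y\ge y_0)>t$ for every closed half-space $B$ containing $x$.

**Theorem 1.** *Suppose that all points within distance $r>0$ of $x_0$ or of $\bar X$ are deep, and put $\kappa=1+R/r$. Then*
$$\kappa^{-1}\{\tilde Q(1-t)-y_0\}\ \le\ x_0^\top\hat\beta_i-y_0\ \le\ 2\kappa\Big\{\tilde Q\Big(1-\frac t{2\kappa}\Big)-y_0\Big\}.$$

The bounds do not involve the conditional distribution at $x_0$. The next theorem identifies the limit. When $\mathcal H=\{H\}$, call $x_0\in K$ *admissible* if it is interior to $K$, or if $H^\top x_0>0$ and $m\to\infty$.

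**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $\delta_n\overset p\to0$.*

*(i) If $m\to\infty$, then $\max_{m\le i\le k}\operatorname{dist}\{\hat\beta_i/U(n/i),\mathcal H\}\overset p\to0$.*

*Suppose further that $\mathcal H=\{H\}$.*

*(ii) For $y>0$, continuous $f$, and the rank scores at $i=k$,*
$$\frac1k\sum_s\hat\omega_sa_sf(X_s)\,\mathbb I\{Y_s>yU(n/k)\}\ \overset p\to\ \int f(x)\max(H^\top x,y)^{-\alpha}\,\nu(dx).$$

*(iii) At every admissible $x_0$, $\hat\gamma^{\rm HC}(x_0)\overset p\to\gamma$.*

By (1), $k^{-1}\sum_s\hat\omega_sa_s\overset p\to1$. For $f=1$, the limit in (ii) increases only to $1-\chi$ as $y\downarrow0$. A fraction $\chi$ of the exceedances is therefore of smaller order than $U(n/k)$. These observations lie near the set where $H^\top x=0$.

### 3.2 Asymptotic normality of the estimators

We now quantify the tail approximation.

**Assumption 3.** There are constants $A,\zeta>0$ and a function $c\ge0$, with $Ec(X)=1$ and $E\{c(X)XX^\top\}$ nonsingular, such that
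$$\sup_x\big|P\{Y(j)>y\mid X=x\}-A\,c(x)\,y^{-\alpha}\big|=O(y^{-\alpha-\zeta}),\qquad y\to\infty .$$

This implies Assumption 2 with $\nu=c\,P_X$, and $H$ is unique. The function $c$ may vanish, so some profiles may have a smaller EVI than $\gamma$. Let $F=\{x\in K:H^\top x=0\}$.

**Assumption 4.** One of the following holds.

- **(R)** $F$ is empty and $\sqrt k\,(k/n)^{\gamma\zeta}\to0$.
- **(C)** $K$ is a polytope, $\chi>0$, and $x^\circ$ lies in the relative interior of $F$. For some $q,c_*>0$, every vertex $v$ of $K$ satisfies $P\{\|X-v\|\le r,\ Y(j)>0\}\ge c_*r^q$ for small $r$. Moreover, $k(k/n)^\eta\to0$ for some
$$0<\eta<\min\{1/q,\ \gamma\zeta/(\alpha+\zeta+1/2)\}.$$

Both rate conditions hold if $k$ is a sufficiently small power of $n$. Let $\Pi$ be the orthogonal projection onto $L=\{h:h^\top x=0\text{ for all }x\in F\}$, so that $L=\mathbb R^d$ in case (R). Define
$$M=\int\frac{\Pi xx^\top\Pi}{H^\top x}\,\lambda(dx),\qquad \Sigma=\int\frac{\Pi xx^\top\Pi}{\pi_j(x)}\,\lambda(dx),\qquad \sigma^2(x_0)=\frac{x_0^\top M^+\Sigma M^+x_0}{(H^\top x_0)^2},$$
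where $M^+$ is the Moore–Penrose inverse.

**Theorem 3.** *Suppose that Assumptions 1, 3 and 4 hold and $\sqrt k\,\delta_n\overset p\to0$. There are random vectors $Z_n\overset D\to\mathcal N(0,\Sigma)$ such that, at every admissible $x_0$,*
$$\sqrt k\,\{\hat\gamma^{\rm HC}(x_0)-\gamma\}=\gamma\,\frac{x_0^\top M^+Z_n}{H^\top x_0}+o_p(1)\ \overset D\to\ \mathcal N\{0,\gamma^2\sigma^2(x_0)\}. \tag{3}$$
*If $F$ is a facet of $K$, then $\sqrt k\,\{\hat\gamma^{\rm HC}(x)-\hat\gamma^{\rm HC}(x')\}\overset p\to0$ for all admissible $x,x'$.*

*Suppose further that these conditions hold in both arms, $d_n\to\infty$, and $\log d_n=o(\sqrt k)$. Put*
$$Q_j^*=H_j^\top x_0\;Q_{Y(j)}(p_n),\qquad \varpi=\lim Q_1^*/Q_0^*\in[0,\infty].$$
*Then, at every $x_0$ admissible in both arms,*
$$\frac{\sqrt k}{\log d_n}\cdot\frac{\hat\Delta^{\rm HC}(p_n\mid x_0)-(Q_1^*-Q_0^*)}{\max(Q_0^*,Q_1^*)}\ \overset D\to\ \mathcal N(0,\sigma_\Delta^2), \tag{4}$$
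*where $\sigma_\Delta^2=\gamma_1^2\sigma_1^2(x_0)\min(1,\varpi^2)+\gamma_0^2\sigma_0^2(x_0)\min(1,\varpi^{-2})$.*

**Remark 2.** The linear tail model with positive scale corresponds to $c(x)=(H^\top x)^\alpha$ and $F=\emptyset$. Then $\lambda=P_X$, and the variance in (3) is that of Theorem 3 in Wang et al. (2026a). Their result requires $m/\sqrt k\to\infty$. Under our power-type remainder, any $m\to\infty$ with $m=o(k)$ suffices. At interior profiles one may take $m$ fixed, including $m=1$.

**Remark 3.** Consider a test of a common EVI that rejects when $\sqrt k\,|\hat\gamma^{\rm HC}(x)-\hat\gamma^{\rm HC}(x')|$ exceeds a fixed positive constant, for fixed admissible $x\ne x'$. Under the model of Remark 2, this statistic has a nondegenerate limit. By (3), the test is inconsistent against every alternative covered by Theorem 3. Against condensation on a facet, its power tends to zero.

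## 4 Examples

In this section, a Pareto variable with index $g$ has survival function $y^{-1/g}$ on $[1,\infty)$. The propensity score is arbitrary, subject to the conditions above.

### 4.1 A treatment effect with the wrong sign

Let $d=2$ and let $X_1$ be uniform on $[0,1]$. Fix $v_0\in[1/2,1)$ and $0<\gamma'<\gamma_0<\gamma_1$. Let $Y(0)$ be Pareto with index $\gamma_0$, independently of $X$. Given $X$, let $Y(1)$ be Pareto with index $\gamma_1$ if $X_1>v_0$, and with index $\gamma'$ otherwise.

The control arm satisfies (R), with $H_0=(1,0)^\top$. In the treated arm, $\nu$ is uniform on $(v_0,1]$. Take $H_1^\top x=\theta x_1$, where $\theta^\alpha=2\int x_1^{1-\alpha}d\nu$ and $\alpha=1/\gamma_1$. Then $\int x_1\,d\lambda=1/2$ and $\lambda(K)<1/(2v_0)\le1$, so (2) holds with $\chi>0$. Condition (C) holds with $q=1$ and the facet $F=\{x_1=0\}$, provided that $k$ is a small power of $n$.

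Take $p_n=1-1/n$. For every $x_1\in(0,v_0]$,
$$\Delta(p_n\mid x)=n^{\gamma'}-n^{\gamma_0}\to-\infty,\qquad\text{whereas}\qquad \frac{\hat\Delta^{\rm HC}(p_n\mid x)}{\theta x_1Q_{Y(1)}(p_n)}\overset p\to1 .$$
Thus the estimate diverges to $+\infty$. These profiles make up a proportion $v_0$ of the population, and $v_0$ can be arbitrarily close to one. Meanwhile, the treated-arm Hill estimates at any two interior profiles agree up to $o_p(k^{-1/2})$.

### 4.2 A dimension threshold for condensation

Condensation can occur even when the EVI is constant. Let $X_1,\dots,X_D$ be independent and uniform on $[0,1]$, where $D=d-1$, and put $X_+=X_1+\dots+X_D$.

**Proposition 2.** *(i) If Assumption 2 holds, $\nu$ has a density bounded away from zero on $K$, and $\gamma D\le1$, then $F$ is empty.*

*(ii) Let $\gamma D>1$ and $Y(j)=e^{\theta X_+}\varepsilon$, where $\theta\ge0$ and $\varepsilon$ is Pareto with index $\gamma$, independent of $X$. The equation*
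$$\psi(\theta):=\frac{E(X_+^{1-\alpha}e^{\alpha\theta X_+})}{E(X_+^{-\alpha}e^{\alpha\theta X_+})}=\frac D2$$
*has a unique solution $\theta_c>0$. If $\theta<\theta_c$, then $F$ is empty. If $\theta>\theta_c$, then $H^\top x$ is proportional to $x_+$, and $\chi=1-D/\{2\psi(\theta)\}$ increases from $0$ to $1/2$ with $\theta$.*

Part (ii) is a log-linear outcome model, of the kind often used for wages. Beyond $\theta_c$, the fitted heterogeneity no longer responds to $\theta$. The fitted quantile ratio between two interior profiles tends to $x_+/x'_+$, whereas the true ratio is $e^{\theta(x_+-x'_+)}$.

### 4.3 A varying index and polynomial regressors

Let $V$ be uniform on $[0,1]$. Given $V=v$, let $Y(j)$ be Pareto with a positive, continuous, strictly increasing index $g(v)$. The law of $V$ given $Y(j)>t$ concentrates at one as $t\to\infty$. For $t,y\ge1$, the ratio $P\{Y(j)>ty\}/P\{Y(j)>t\}$ is the mean of $y^{-1/g(V)}$ under that law. Hence Assumption 2 holds with $\gamma=g(1)$.

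For $X=(1,V)^\top$, minimizing $\Psi$ gives $H^\top x=2^\gamma v$ and $\chi=1/2$.

Now take $X=(1,V,\dots,V^{2N})^\top$. The program minimizes $\int_0^1h+\phi\{h(1)\}$ over polynomials $h\ge0$ on $[0,1]$ of degree at most $2N$. By the Markov–Lukács theorem (Szegő, 1975, Theorem 1.21.1), every such polynomial has the form
$$h=h_1^2+v(1-v)h_2^2,\qquad \deg h_1\le N,\quad \deg h_2\le N-1 .$$
Since $h(1)=h_1(1)^2$, a minimizer has $h_2=0$.

Expand $h_1$ in the Legendre polynomials $P_l(2v-1)$. The Cauchy–Schwarz inequality gives $\int_0^1h_1^2\ge h(1)/(N+1)^2$, with equality only for multiples of $\sum_{l\le N}(2l+1)P_l(2v-1)$. Optimizing over $h(1)$ gives the unique solution
$$H^\top x=(N+1)^{2\gamma-4}\Big\{\sum_{l=0}^N(2l+1)P_l(2v-1)\Big\}^2,\qquad \chi=1-\frac1{(N+1)^2}.$$

The limiting shape is a squared Christoffel–Darboux kernel and does not depend on $g$. If $m\to\infty$, the conditional Hill estimator converges to $g(1)$ at all but at most $N$ values of $v$. No fixed even degree repairs the estimator, and a higher degree increases the condensed fraction.

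## 5 Discussion

Under the assumptions above, a linear fit imposes the marginal EVI on every interior profile. Its extrapolation estimates a linear function of the profile times the marginal extreme quantile. Agreement among conditional Hill estimates therefore gives little support to either the linear model or a common EVI. The regressors of the exceedances are more informative, since Theorem 2(ii) relates their distribution to $\lambda$, which equals $P_X$ under the model of Remark 2. Yang (2026) uses exceedance–covariate independence to test homogeneity of the tail index.

Several cases remain open. We keep $d$ fixed and the regressors bounded. Theorem 3 excludes the critical case $\theta=\theta_c$ and continuously varying EVIs. For the latter we have only first-order limits, and Remark 3 makes no claim about them. We also do not claim that the rate condition in (C) is optimal.

## Supplementary Materials

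We write $Y$ for $Y(j)$, since only observations with $T_s=j$ receive weight. Assumption 1 gives $E(\omega\mid X,Y)=1$ and $E(\omega^2\mid X,Y)=1/\pi_j(X)$. Also, $|\hat\omega_s-\omega_s|\le\delta_n\omega_s$. Put $e=(1,0,\dots,0)^\top$ and $\hat\mu=n^{-1}\sum_s\hat\omega_sX_s$. The letter $C$ denotes a generic constant, and deterministic order terms are uniform in $i\le k$.

We use three standard facts.

**(F1)** Let the functions $g_{n,i}$ be uniformly bounded, with $P\{g_{n,i}(X,Y)\ne0\}\le Ci/n$. If $m\to\infty$ and $\delta_n\overset p\to0$, then
$$\max_{m\le i\le k}\Big|\frac1i\sum_s\hat\omega_sg_{n,i}(X_s,Y_s)-\frac niEg_{n,i}(X,Y)\Big|\overset p\to0 .$$
Indeed, with true weights, Bernstein's inequality bounds the probability of a fixed deviation by $2e^{-i/C}$, which is summable. The same bound applied to $|g_{n,i}|$ shows that estimating the weights costs $O_p(\delta_n)$ uniformly.

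**(F2)** Suppose that convex functions converge on a dense set to a lower semicontinuous convex function whose domain has nonempty interior. Then they epi-converge to it (Rockafellar and Wets, 1998, Theorem 7.17).

**(F3)** Pointwise convergence of finite convex functions on a dense subset of an open convex set, to a finite limit, is locally uniform (Rockafellar, 1970, Theorem 10.8). Arguing by contradiction gives a finite version. Given a finite convex function $\varphi$ and $\epsilon>0$, there are $\epsilon'>0$ and a finite subset of the ball of radius two with the following property: any convex function within $\epsilon'$ of $\varphi$ on that subset is within $\epsilon$ of $\varphi$ on the unit ball.

### S1 Proof of Proposition 1

The function $\Psi$ is convex, finite at $e$, and lower semicontinuous by Fatou's lemma. On $\mathcal C$ we have $\mu^\top b=E|b^\top X|\ge\|b\|/C$. Since $\phi$ is decreasing and $\phi(z)/z\to0$ as $z\to\infty$, $\Psi$ is coercive. Hence $\mathcal H$ is nonempty and compact.

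Let $H\in\mathcal H$ and $g\in\mathcal C$. By monotone convergence, the derivative of $\Psi$ at $H$ in direction $g$ is $\mu^\top g-\int g^\top x\,d\lambda$, and it must be nonnegative. Taking $g=e$ gives $\lambda(K)\le1$. In particular, $\nu\{H^\top x=0\}=0$. Thus $H\ne0$, and $H^\top x$ is positive in the interior of $K$.

The vector $\xi=\mu-\int x\,d\lambda$ belongs to the dual cone of $\mathcal C$, which is the cone generated by $K$. Its first coordinate is $\chi$, so $\xi=\chi x^\circ$ for some $x^\circ\in K$. Differentiating $\Psi(tH)$ at $t=1$ gives $\xi^\top H=0$. This proves (2).

Conversely, (2) and the convexity of $\phi$ give $\Psi(b)-\Psi(H)\ge\xi^\top(b-H)=\xi^\top b\ge0$ on $\mathcal C$. Finally, strict convexity of $\phi$ shows that any two minimizers define the same function $H^\top x$, $\nu$-almost everywhere. This gives the uniqueness claim. ∎

### S2 Proof of Theorem 1

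By shifting $Y$, assume that $y_0=0$. Write $f(x)=x^\top\hat\beta_i$, and normalize the weights to $w_s$ with sum one. Equation (1) gives $\sum w_sa_s=t$ and $\sum w_sa_sX_s=t\bar X$.

Suppose that $f(x)<0$ at a deep point $x$. The set $\{f\le f(x)\}$ contains a closed half-space containing $x$. Every observation in it with $Y_s\ge0$ has $a_s=1$, which contradicts $\sum w_sa_s=t$. Hence $f\ge0$ on both balls, and the slope of $f$ has norm at most $\min\{f(x_0),f(\bar X)\}/r$.

Deep points belong to the convex hull of the $X_s$. The maximum $f^*$ of $f$ on that hull therefore satisfies
$$f^*\le\kappa\min\{f(x_0),f(\bar X)\}.$$
Since $\tilde P(Y>f^*)\le t$, we have $f^*\ge\tilde Q(1-t)$. This proves the lower bound.

Put $y^*=\tilde Q\{1-t/(2\kappa)\}$, which is nonnegative because $\tilde P(Y\ge0)>t$. If $a_s>0$, then $f(X_s)\le Y_s$. Therefore
$$tf(\bar X)=\sum_sw_sa_sf(X_s)\le ty^*+f^*\tilde P(Y>y^*)\le ty^*+tf(\bar X)/2 .$$
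It follows that $f(x_0)\le f^*\le\kappa f(\bar X)\le2\kappa y^*$. ∎

### S3 Proof of Theorem 2

*Part (i).* Put $u_i=U(n/i)$. Since $\rho_{1-t}(v)=v_+-tv$, the vector $\hat\beta_i/u_i$ minimizes
$$\Psi_{n,i}(b)=\hat\mu^\top b+\frac1i\sum_s\hat\omega_s\big\{(Y_s/u_i-X_s^\top b)_+-(Y_s/u_i-1)_+\big\}. \tag{S1}$$
Assumption 2 implies that, on each set $K\times(y,\infty)$ with $y>0$,
$$(n/i)\,P\{(X,Y/u_i)\in\cdot\}\ \Rightarrow\ \nu(dx)\,\alpha v^{-\alpha-1}dv. \tag{S2}$$

If $b$ is interior to $\mathcal C$, the function in braces in (S1) is bounded and continuous, and it vanishes when $Y_s/u_i$ is below a positive constant. By (F1) and (S2), $\max_i|\Psi_{n,i}(b)-\Psi(b)|\overset p\to0$.

If $b\notin\mathcal C$, there are $\epsilon>0$ and $y_1\in\mathbb R$ with $P(b^\top X\le-2\epsilon,\ Y\ge y_1)>0$. For large $n$, each such observation contributes at least $\epsilon$ in braces. Every observation contributes at least $-C\,\mathbb I(Y_s>u_i)$. Hence $\min_i\Psi_{n,i}(b)\ge n/(Ck)-O_p(1)\overset p\to\infty$.

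Every subsequence has a further subsequence along which these limits hold almost surely at all rational $b\notin\partial\mathcal C$. By (F2), $\Psi_{n,i_n}$ then epi-converges to $\Psi$ for every choice of $i_n\in[m,k]$.

Suppose that its minimizers stay at distance at least $\epsilon$ from $\mathcal H$. Choose $b_n\to H\in\mathcal H$ with $\Psi_{n,i_n}(b_n)\to\min\Psi$. The segment from $b_n$ to the minimizer contains a point at distance exactly $\epsilon$ from $\mathcal H$. By convexity, the criterion at that point is at most $\Psi_{n,i_n}(b_n)$. Any cluster point of these points minimizes $\Psi$, which is a contradiction.

*Part (ii).* Assume without loss that $f\ge0$. By (i), for every $\epsilon>0$, with probability tending to one,
$$\mathbb I\{Y_s/u_k>\max(H^\top X_s+\epsilon,y)\}\le a_s\mathbb I(Y_s/u_k>y)\le\mathbb I\{Y_s/u_k>\max(H^\top X_s-\epsilon,y)\}$$
for all $s$. Apply (F1) and (S2), and let $\epsilon\downarrow0$.

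*Part (iii).* We first control the most extreme levels at an interior $x_0$. The mean $\mu$ is also interior. Choose $r>0$ and finitely many support points whose convex hull contains the balls of radius $3r$ around $x_0$ and $\mu$. A closed half-space that meets one of the balls of radius $2r$ contains the ball of radius $r$ around one of these support points. Choose $y_0$ so that each of the latter balls has positive probability jointly with $\{Y\ge y_0\}$. By the law of large numbers, Theorem 1 applies with bounded $\kappa$ to all $i\le k$, with probability tending to one.

Fix $i$. The upper quantile in Theorem 1 is at most $\max_sY_s=O_p\{U(n)\}$. The $\omega$-weighted number of outcomes above $\epsilon U(n)$ has mean tending to $\epsilon^{-\alpha}$ and variance $O(\epsilon^{-\alpha})$. Taking $\epsilon$ small shows that $\tilde Q(1-i/n)/U(n)$ is bounded away from zero in probability. Thus $\log(x_0^\top\hat\beta_i/u_i)=O_p(1)$. A diagonal argument now gives $m'\to\infty$, with $m'\le k^{1/4}$, such that
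$$\sum_{i<m'}\big|\log(x_0^\top\hat\beta_i/u_i)\big|=o_p(\sqrt k). \tag{S3}$$

Put $R_i=\log\{x_0^\top\hat\beta_i/(u_iH^\top x_0)\}$, so that
$$k^*\hat\gamma^{\rm HC}(x_0)=\sum_{i=m}^k\log(u_i/u_k)+\sum_{i=m}^k(R_i-R_k). \tag{S4}$$
We have $k^*/k\to1$, and Potter's bounds show that the first sum is $\gamma k+o(k)$. The second sum is $o_p(k)$ by (i) if $m\to\infty$. For an interior $x_0$ and general $m$, apply (i) from $\max(m,m')$ onward and use (S3). ∎

### S4 Proof of Theorem 3

By (S3), we may assume that $m\to\infty$. In this proof, redefine $u_i=(An/i)^\gamma$, and use it in (S1) and in $R_i$. This choice is uniformly equivalent to $U(n/i)$. Set

- $\epsilon_i=0$ and $r_i=(i/n)^{\gamma\zeta}$ in case (R);
- $\epsilon_i=(i/n)^\eta$ and $r_i=\epsilon_i^{1/2}$ in case (C).

In both cases, $\max_{i\le k}(k\epsilon_i+\sqrt k\,r_i)\to0$.

Write $\tilde Y=Y/u_i-\epsilon_i$ and $z=H^\top x$. Assumption 3 and the restriction on $\eta$ give, uniformly in $x$ and $v\ge z/2$,
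$$(n/i)\,P(\tilde Y>v\mid X=x)=c(x)(v+\epsilon_i)^{-\alpha}+O(r_i). \tag{S5}$$
The same estimate holds with $\ge$ in place of $>$. We also have
$$\|\Pi x\|\le C_0\,H^\top x,\qquad x\in K. \tag{S6}$$
This follows from compactness in case (R). In case (C), it holds at the vertices and extends by convexity. By (S6) and Assumption 3, $M$ is finite and positive definite on $L$.

Put $I_{s,i}=\mathbb I(\tilde Y_s>H^\top X_s)$, and define
$$S_i=\frac1n\sum_s\omega_sX_s-\frac1i\sum_s\omega_sI_{s,i}X_s,\qquad W_i=\frac1i\sum_s\big\{\omega_sI_{s,i}\Pi X_s-E(\omega_sI_{s,i}\Pi X_s)\big\}.$$
Let $\hat S_i$ be $S_i$ with estimated weights, and let $\xi=\chi x^\circ$. By (S5) and $\lambda(K)\le1$,
$$P(I_{s,i}=1)\le Ci/n,\qquad ES_i=\xi+o(1),\qquad E\|S_i-ES_i\|^2\le C/i .$$
Moreover, $\Pi\xi=0$ and $z^{-\alpha}-(z+\epsilon_i)^{-\alpha}\le\alpha\epsilon_iz^{-\alpha-1}$. Together with (S6), these give
$$\Pi ES_i=O(\epsilon_i+r_i). \tag{S7}$$
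By (F1), $\max_{m\le i\le k}\|\hat S_i-S_i\|=O_p(\delta_n)=o_p(k^{-1/2})$.

*Step 1: moving the fit into the cone.* Put $G_i(b)=\Psi_{n,i}(b+\epsilon_ie)$ and $\tilde b_i=\hat\beta_i/u_i+\epsilon_ie$. We claim that, with probability tending to one, for all $m\le i\le k$,
$$\tilde b_i\in\mathcal C,\qquad G_i(\tilde b_i)\le\min G_i+C\epsilon_i. \tag{S8}$$
Adding $2\epsilon_ie$ to the argument of (S1) raises its value by at most $2\epsilon_ie^\top\hat\mu$. This proves the inequality. In case (R), membership in $\mathcal C$ follows from Theorem 2(i).

In case (C), Theorem 2(i) gives $\|\hat\beta_i/u_i\|\le B$ for a constant $B$. Suppose that $v^\top\tilde b_i<0$ at a vertex $v$. Then every observation with $\|X_s-v\|\le\epsilon_i/B$ and $Y_s>0$ lies strictly above the fit. The $\omega$-weighted number of such observations has mean at least
$$n\epsilon_i^q/C=i(n/i)^{1-\eta q}/C\ge n^{1-\eta q}/C .$$
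By Chernoff's inequality and a union bound, these counts exceed half their means simultaneously, with probability tending to one. They are then of larger order than $i$, which contradicts (1). This proves (S8).

*Step 2: identifying the face.* Write $\tilde b_i=H+\hat h_i+\hat g_i$, with $\hat h_i\in L$ and $\hat g_i\perp L$. In case (R), $\hat g_i=0$.

In case (C), $\xi$ is a combination of all vertices of $F$ with strictly positive coefficients. These vertices span $L^\perp$, and each satisfies $v^\top\hat g_i=v^\top\tilde b_i\ge0$. Hence $\xi^\top\hat g_i\ge c_0\|\hat g_i\|$ for a constant $c_0>0$.

Fix a small $\vartheta>0$, and let $h\in L$ with $\|h\|\le\vartheta$. A subgradient of $G_i$ at $H+h$ is
$$\hat\mu-\frac1i\sum_s\hat\omega_sX_s\,\mathbb I\{\tilde Y_s>(H+h)^\top X_s\}.$$
By (S6), its distance from $\hat S_i$ is at most
$$\frac Ci\sum_s\hat\omega_s\,\mathbb I\big(|\tilde Y_s-H^\top X_s|\le C_0\vartheta H^\top X_s\big).$$
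By (S5) and (F1), this bound is at most $C\vartheta+o_p(1)$, uniformly in $i$. Also, $\hat S_i\to\xi$ uniformly in probability. For small $\vartheta$, all these subgradients are therefore within $c_0/2$ of $\xi$ with probability tending to one. Theorem 2(i) gives $\|\hat h_i\|\le\vartheta$, so
$$G_i(\tilde b_i)\ge G_i(H+\hat h_i)+c_0\|\hat g_i\|/2 .$$

Combine this with (S8). In both cases, there are events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ on which, for all $m\le i\le k$,
$$\|\hat h_i\|\le\vartheta,\qquad\|\hat g_i\|\le C\epsilon_i,\qquad G_i(H+\hat h_i)\le\min G_i+C\epsilon_i. \tag{S9}$$
We may also require on $\mathcal E_n$ that $\delta_n+\max_i\|\hat S_i-S_i\|$ be bounded by a deterministic $o(k^{-1/2})$ sequence.

*Step 3: expansion along the face.* The identity of Knight (1998) gives, for $h\in L$,
$$D_i(h):=G_i(H+h)-G_i(H)=\hat S_i^\top h+\hat B_i(h),$$
where $\hat B_i$ is the version with estimated weights of
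$$B_i(h)=\frac1i\sum_s\omega_s\int_0^{h^\top X_s}\big\{I_{s,i}-\mathbb I(\tilde Y_s>H^\top X_s+v)\big\}\,dv .$$
Each summand is nonnegative and convex in $h$, so $|\hat B_i-B_i|\le\delta_nB_i$.

For $C_0\|h\|\le1/2$, (S6) gives $|h^\top x|\le z/2$. Taylor expansion of the main term in (S5), with dominated convergence as $\epsilon_i\to0$, then yields
$$EB_i(h)=\frac\alpha2h^\top Mh\,\{1+o(1)+O(\|h\|)\}+O(r_i\|h\|). \tag{S10}$$
The integral in $B_i$ is bounded by $|h^\top X_s|$, and it vanishes unless $|\tilde Y_s-H^\top X_s|\le C_0\|h\|H^\top X_s$. Hence (S5) also gives
$$\operatorname{Var}B_i(h)\le\frac Ci\|h\|^2(\|h\|+r_i). \tag{S11}$$

Let $1\le t\le\vartheta\sqrt i$, and consider the convex function $h\mapsto it^{-2}B_i(th/\sqrt i)$ on $\{h\in L:\|h\|\le2\}$. Its mean is within $C\vartheta+o(1)$ of $\alpha h^\top Mh/2$, and its variance is at most $Ct^{-2}$. Take $\vartheta$ small, and apply Chebyshev's inequality at the finitely many points given by (F3). With probability at least $1-Ct^{-2}$, the function exceeds a constant $c_1>0$ on the unit sphere. By (S7), $\sqrt i\,\|\Pi S_i\|\le c_1t/8$ with probability at least $1-Ct^{-2}$ as well.

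On these events and $\mathcal E_n$, we have $D_i\ge c_1t^2/(4i)$ on the sphere of radius $t/\sqrt i$ in $L$. Since $D_i$ is convex and $D_i(0)=0$, the bound also holds outside that sphere. But (S9) gives $D_i(\hat h_i)\le C\epsilon_i=o(1/i)$. Using $\|\hat h_i\|\le\vartheta$ for larger $t$, we obtain
$$P\big(\mathcal E_n,\ \sqrt i\,\|\hat h_i\|>t\big)\le Ct^{-2},\qquad t\ge1. \tag{S12}$$

Now take any sequence $i=i_n\in[m,k]$. By (S7), (S10) and (S11), for each fixed $h\in L$,
$$iD_i(h/\sqrt i)=-\sqrt i\,W_i^\top h+\frac\alpha2h^\top Mh+o_p(1).$$
By (F3), the remainder is uniform on compact sets, as in Hjort and Pollard (1993). The vector $\sqrt i\,\hat h_i$ is tight and minimizes the left side up to $o_p(1)$. Hence
$$\sqrt i\,(\hat h_i-\gamma M^+W_i)\overset p\to0. \tag{S13}$$

*Step 4: summing over levels.* Put $\ell_i=\gamma x_0^\top M^+W_i/H^\top x_0$. If $\vartheta$ is small relative to $H^\top x_0$, then on $\mathcal E_n$,
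$$R_i=\frac{x_0^\top\hat h_i}{H^\top x_0}+O(\|\hat h_i\|^2+\epsilon_i).$$
By (S12) and $E\|W_i\|^2\le C/i$, the variables $\sqrt i\,|R_i-\ell_i|\,\mathbb I(\mathcal E_n)$ are uniformly integrable. By (S13), they tend to zero in probability along every sequence $i_n$. Therefore
$$\max_{m\le i\le k}\sqrt i\;E\{|R_i-\ell_i|\,\mathbb I(\mathcal E_n)\}\to0 .$$
Since $\sum_{i\le k}i^{-1/2}\le2\sqrt k$, it follows that
$$\sum_{i=m}^k|R_i-\ell_i|=o_p(\sqrt k),\qquad R_k-\ell_k=o_p(k^{-1/2}).$$

The first sum in (S4) is now $\gamma k^*+O(\log k)$. Also, $\sum_{i<m}E\|W_i\|=O(\sqrt m)=o(\sqrt k)$. This proves the expansion in (3), with
$$Z_n=\sqrt k\,\Big(\frac1k\sum_{i=1}^kW_i-W_k\Big).$$

The threshold $u_i(H^\top x+\epsilon_i)$ decreases in $i$, because $\eta<\gamma$ in case (C). Thus $I_{s,i}\le I_{s,i'}$ for $i\le i'$, and (S5) gives
$$\operatorname{Cov}(W_i,W_{i'})=\frac{\Sigma+o(1)}{\max(i,i')}.$$
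Hence $\operatorname{Var}(Z_n)\to(2-2+1)\Sigma=\Sigma$. The vector $Z_n$ is a sum of independent centered terms bounded by $C(1+\log k)/\sqrt k$. The Lindeberg theorem completes the proof of (3).

If $F$ is a facet, then $L$ is spanned by $H$. In that case $M^+Z_n$ is a scalar multiple of $H$, and the leading term in (3) does not depend on $x_0$.

*Step 5: the CEQTE.* Assumptions 3 and 4 give $Q_{Y(j)}(p_n)=u_kd_n^{\gamma}\{1+o(k^{-1/2})\}$. Consequently,
$$\log(\hat Q_j/Q_j^*)=\{\hat\gamma_j^{\rm HC}(x_0)-\gamma_j\}\log d_n+O_p(k^{-1/2}),$$
and the right side tends to zero in probability. The weights of the two arms have product zero, so the cross-covariance of their vectors $Z_n$ is $O(k/n)$. The Lindeberg theorem applies jointly and gives independent limits. Each $Q_j^*$ is asymptotic to a constant times a power of $1-p_n$, so $\varpi$ exists. Exponentiating and subtracting proves (4). ∎

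### S5 Proof of Proposition 2

*Part (i).* If $F$ is nonempty, it contains a vertex $v$, and $H^\top x\le C\|x-v\|$. Since $\alpha\ge D$,
$$\lambda(K)\ge C^{-1}\int_K\|x-v\|^{-\alpha}dx=\infty .$$
This contradicts Proposition 1.

*Part (ii).* Here $\nu$ has density proportional to $e^{\alpha\theta x_+}$, and $\alpha<D$ makes $\psi$ finite. As the mean of an exponential family, $\psi$ is continuous and strictly increasing, and it tends to $D$ as $\theta\to\infty$. Since $x_+^{-\alpha}$ is strictly decreasing in $x_+$, we have $\psi(0)<D/2$. Hence $\theta_c$ exists and is unique.

Consider $H^\top x=tx_+$ with $t>0$, which vanishes only at the vertex $e$. By symmetry, the slope coordinates of (2) reduce to $\lambda(K)\psi(\theta)=D/2$, and this determines $t$. The remaining condition $\lambda(K)\le1$ holds exactly when $\theta\ge\theta_c$. This proves the claims for $\theta>\theta_c$.

Let $\theta<\theta_c$. The unique minimizer is invariant under permutations of the confounders, so $H^\top x$ is affine in $x_+$. If $F$ were nonempty, $H^\top x$ would be proportional to $x_+$ or to $D-x_+$. The first possibility has just been excluded. In the second, the density of $\lambda$ is strictly increasing in $x_+$, and any condensed mass lies at $x_+=D$. The coordinates $x_1,\dots,x_D$ on the right side of (2) would then sum to more than $D/2$, a contradiction. ∎
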